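# Synthetic Blips with Follow-Up: A Square-Root Law for the Cost of Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many donors are needed to estimate unit-specific counterfactuals under all treatment sequences in the time-invariant synthetic blips model, when only the first treatment is exogenous. Existing guarantees deteriorate exponentially in the horizon $h$. We show that outcomes recorded *after* the horizon change the order of this exponent. With $A\le h$ active treatments, $F$ follow-up periods and accuracy $\delta$, the minimax number of donors per initial action is of order $\delta^{-2}e^{\Theta(\Phi)}$, where

$$\Phi=h\min\Big\{1,\ \sqrt{A/h}+\sqrt{A/F}+\log(1/\delta)/F\Big\}.$$

At fixed accuracy, doubling the length of the panel thus lowers the exponent from $h$ to $\sqrt{Ah}$, and further follow-up cannot lower its order. One convex program attains the bound. It needs no never-treated units and no model of later treatment choices, which may be arbitrarily confounded. For stable systems with infinite memory, the minimax error from $n$ donors is $n^{-1/2}e^{\Theta(\sqrt{\log n})}$, uniformly over horizons.

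## 1 Introduction

Firms, patients and customers are often treated repeatedly. The first treatment may be as good as random given a unit's latent type, while later ones respond to states that the analyst never sees. Agarwal, Han, Saha, Syrgkanis and Yoon (2026), henceforth AHSSY, show that an additive latent factor model nevertheless identifies each unit's mean outcome under every treatment sequence. Their *synthetic blips* recursion estimates the effect of a treatment at one lag, removes it from donors' outcomes, and proceeds to the next lag. In their time-invariant model, it needs only one donor set per action.

How large must these sets be? Each step of the recursion inherits the errors of earlier steps. The error bound of AHSSY therefore contains a factor $k^h$, where $k$ is the rank and $h$ is the horizon. They avoid this factor by assuming that effects vanish after a fixed number of lags. That leaves open whether long-lived effects can be learned with fewer than exponentially many donors.

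We show that they can, and we find the optimal order of the exponent. The recursion estimates a lag-$h$ effect from outcomes up to date $h$. Later outcomes also carry information about that effect, through the later treatments that make the recursion unstable. We prove that this information can be extracted under *every* treatment policy. Table 1 summarizes the result.

| Method and follow-up | Donors per set | Never-treated donors |
|---|---|---|
| Recursive estimator (AHSSY) | $e^{O(h)}$ | Required |
| Minimax, $F\le A$ (this work) | $e^{\Theta(h)}$ | Not required |
| Minimax, $A\le F\le h$ (this work) | $e^{\Theta(h\sqrt{A/F})}$ | Not required |
| Minimax, $F\ge h$ (this work) | $e^{\Theta(\sqrt{Ah})}$ | Not required |

*Table 1: Donor requirements at fixed rank and accuracy, for $A\le h$.*

The same analysis removes the fixed-lag assumption. A nearly parametric rate is attainable uniformly over horizons if and only if the total effect beyond lag $q$ decays faster than $e^{-M\sqrt q}$ for every $M$. This includes the stable linear dynamical systems that motivate the model.

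After discussing related work and notation, we give the model in Section 2. Section 3 states the underlying stability theorem, Section 4 the estimator, and Section 5 the minimax results. Section 6 concludes. All proofs are in the Supplemental Appendix (SA).

### 1.1 Related Work

**Panel data methods.** Our model is the linear time-invariant (LTI) model of AHSSY, which builds on synthetic controls (Abadie et al., 2010) and synthetic interventions (Agarwal, Shah and Shen, 2020). Their Theorem I.2 is the closest guarantee: with memory $q$, its bound grows like $k^q$. Zhang (2026) and Botosaru and Liu (2026) study other forms of dynamic selection and feedback. We handle noisy covariates by using one measurement as an instrument for another, a standard device (see, e.g., Imbens, Kallus and Mao, 2021).

**Dynamic effects from one exogenous decision.** Robins (1994) uses baseline randomization to estimate structural nested mean models. Cellini, Ferreira and Rothstein (2010) recover dynamic effects recursively from intent-to-treat effects. Ferman and Tecchio (2025) do so with a static instrument, by inverting a triangular Toeplitz matrix. Our identifying equation has that form. Our contribution is to determine how accurately it can be solved.

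**Stable inversion and complex analysis.** Using future values to invert an unstable filter is a known idea in control (Devasia, Chen and Paden, 1996; Zou and Devasia, 1999). Al-Tawaha, Jin and Aljanaideh (2026) use noncausal models for system identification. Classical inversion bounds depend on the distance from the filter's zeros to the unit circle, and a treatment policy guarantees no such distance. Our uniform bound adapts ideas from Cartan's minimum modulus estimate and from Littlewood-type problems (Borwein and Erdélyi, 1997; Borwein, Erdélyi and Kós, 1999). These also underlie results on trace reconstruction (De, O'Donnell and Servedio, 2017; Nazarov and Peres, 2017). Our hard policies modify a polynomial with square exponents from that literature, so that its coefficients become probabilities.

### 1.2 Setting and Notation

**Notation.** Let $[A]=\{1,\dots,A\}$. Unless stated otherwise, $\|\cdot\|$ is the Euclidean or spectral norm. Convolution is $(P*\Delta)_t=\sum_{\ell=0}^tP_{t-\ell}\Delta_\ell$. We identify a sequence with its generating function. The letter $c$ denotes a positive absolute constant, and $K$ a constant depending only on the parameters $(k,\mu,\sigma)$ below. Both may change between occurrences.

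**Setup.** At dates $t=0,\dots,T$, unit $j$ receives an action $D_{j,t}\in\{0,\dots,A\}$, where $0$ is control. Its potential outcome under $\bar d=(d_0,\dots,d_t)$ is $Y^{(\bar d)}_{j,t}$, and we observe $Y_{j,t}=Y^{(\bar D_j)}_{j,t}$. There are disjoint donor sets $\mathcal I^0,\dots,\mathcal I^A$ of size $n$, with $D_{j,0}=a$ for $j\in\mathcal I^a$. The target unit $i$ lies outside these sets, and we observe its covariates. A donor can serve as a target by being left out.

**Goal.** Let $y_{j,t}(\bar d)$ be the mean of $Y^{(\bar d)}_{j,t}$ given the latent factors. For a horizon $h\le T$, the *follow-up* is $F=T-h$. We measure error over all $(A+1)^{h+1}$ sequences at once:

$$\mathrm{Err}_h=\max_{\bar d}\,\big|\hat y_{i,h}(\bar d)-y_{i,h}(\bar d)\big|.$$

## 2 Latent Factor Model with One Exogenous Decision

Fix $k\ge1$, $0<\mu\le1/(2k)$ and $\sigma\ge1$, and let $n,p\ge k$. Probabilities are conditional on the latent factors and the donors' initial actions.

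**Assumption 1 (LTI factor model).** There are $u_j,\beta_t,\theta_\ell(a)\in\mathbb R^k$, with $\|u_j\|\le1$ and $\theta_\ell(0)=0$, such that for all $j,t,\bar d$,

$$y_{j,t}(\bar d)=\Big\langle u_j,\ \beta_t+\sum_{\ell=0}^t\theta_\ell(d_{t-\ell})\Big\rangle\in[-1,1].$$

Here $\langle u_j,\theta_\ell(a)\rangle$ is the blip effect of action $a$ at lag $\ell$. The LTI model of AHSSY, with their bounded-mean and row-space conditions, takes this form in coordinates for the span of the mean covariates. No rate of decay is imposed on the blips.

**Assumption 2 (Donors).**

(i) For every $a$, $\Sigma_a:=n^{-1}\sum_{j\in\mathcal I^a}u_ju_j^\top\succeq\mu I$.

(ii) Each donor's realized noise $\varepsilon_{j,t}:=Y_{j,t}-y_{j,t}(\bar D_j)$ has mean zero and variance at most $\sigma^2$.

(iii) The paths $(D_{j,t},\varepsilon_{j,t})_{t\le T}$ are independent across donors.

AHSSY derive (ii) from their donor and blip exogeneity conditions, and they use (iii) in their consistency proofs. The assumption allows any serial dependence in the noise and any dependence between the noise and actions after date $0$. Units in $\mathcal I^0$ may be treated from date $1$ onward.

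**Assumption 3 (Covariates).** We observe two blocks $X_j=\Lambda u_j+\xi_j$ and $X'_j=\Lambda'u_j+\xi'_j$ in $\mathbb R^p$. The singular values of $\Lambda/\sqrt p$ and $\Lambda'/\sqrt p$ lie in $[\sqrt\mu,1]$. The noise entries have mean zero and variance at most $\sigma^2$, and are independent of one another and of everything else.

We require a balanced spectrum in each of two blocks, whereas AHSSY require it for the covariates as a whole. We need two moments, whereas they assume sub-Gaussian tails. A *model* is any data-generating process satisfying Assumptions 1–3.

### 2.1 Limitations of the Recursive Approach

Take $A=k=1$ and $u_j=1$. Suppose that $\mathcal I^0$ is never treated and that $\mathcal I^1$ is treated at dates $0$, $1$ and $3$. The difference in mean outcomes is

$$M_t=\theta_t+\theta_{t-1}+\theta_{t-3}.$$

Solving forward amounts to dividing by $1+z+z^3$. This polynomial has a zero near $-0.68$, so errors grow roughly like $1.47^h$.

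However, it has no zero on the unit circle. Its reciprocal therefore has a summable two-sided expansion, which recovers $\theta_h$ stably from values of $M_t$ on both sides of $h$. For a general policy this argument fails, because there may be many zeros on or near the circle. The next section gives a bound that holds wherever the zeros lie.

## 3 Stable Identification

Stack $\theta_\ell=(\theta_\ell(a))_{a\in[A]}\in\mathbb R^{kA}$, with norm $|\theta_\ell|=\max_a\|\theta_\ell(a)\|$. Regress mean outcomes on $u_j$ within each donor set, and subtract the coefficients for $\mathcal I^0$. The resulting contrasts satisfy $M=P*\theta$. Block $(a,b)$ of $P_t$ is $\Pi^a_t(b)-\Pi^0_t(b)$, where

$$\Pi^a_t(b)=\Sigma_a^{-1}\frac1n\sum_{j\in\mathcal I^a}u_ju_j^\top\,\mathbb P(D_{j,t}=b).$$

Under every policy, $P_0=I$ and the $P_t$ are uniformly bounded. These two properties suffice.

**Theorem 1.** *Let $|\cdot|$ be a norm on $\mathbb C^r$. Let $P_0=I$, and let all $P_t$ have induced norm at most $\kappa$, where $\kappa\ge1$. Put $\Gamma=r\log(6\kappa)$. Suppose that $\|\Delta\|_1:=\sum_{\ell\ge0}|\Delta_\ell|<\infty$ and*

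$$|(P*\Delta)_t|\le(1+t)\epsilon\qquad\text{for }0\le t\le T.$$

*Then, for every $h\le T$ and $0<x\le1/10$, with $F=T-h$,*

$$\sum_{\ell\le h}|\Delta_\ell|\le e^{50\Gamma/x}\Big(\epsilon\,e^{7xh}+\kappa\|\Delta\|_1e^{-xF}\Big).\tag{1}$$

*In addition,*

$$\sum_{\ell\le h}|\Delta_\ell|\le4\epsilon(1+\kappa)^h.\tag{2}$$

**Interpretation.** Think of $\Delta$ as the difference between two blip sequences that fit the data. Inequality (2) is the forward recursion. For (1), we invert $P(z)$ along a contour at distance about $x$ from the unit circle, chosen to avoid the zeros of $\det P$. The inverse has size at most $e^{O(\Gamma/x)}$ there. Past noise is amplified by $e^{O(xh)}$, and the unobserved future is discounted by $e^{-xF}$. When $F\ge h$, taking $x$ of order $\sqrt{\Gamma/h}$ gives the square-root law.

## 4 Estimation: The `SBE-FU` Algorithm

### 4.1 The Algorithm

The estimator, synthetic blip effects with follow-up, fits all lags to all dates jointly.

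**Step 1: Reduce the covariates.** Let $C^a=(np)^{-1}\sum_{j\in\mathcal I^a}X_jX_j'^\top$. Let $V,V'\in\mathbb R^{p\times k}$ hold the top $k$ left and right singular vectors of $C^0$. Set

$$v_j=V^\top X_j/\sqrt p,\qquad w_j=V'^\top X'_j/\sqrt p,\qquad W^a=V^\top C^aV'.$$

If some $W^a$ is singular, output zero.

**Step 2: Form the contrasts.** Compute

$$\hat M^a_t=(W^a)^{-1}\frac1n\sum_{j\in\mathcal I^a}v_jY_{j,t},\qquad \hat\Pi^a_t(b)=(W^a)^{-1}\frac1n\sum_{j\in\mathcal I^a}v_jw_j^\top\mathbf 1\{D_{j,t}=b\}.$$

Let $\hat M_t=(\hat M^a_t-\hat M^0_t)_{a\in[A]}$. Let $\hat P_t$ have blocks $\hat\Pi^a_t(b)-\hat\Pi^0_t(b)$ for $a,b\in[A]$.

**Step 3: Fit the blips.** Solve the convex program

$$\hat\theta\in\arg\min_\vartheta\sum_{t=0}^T\frac{|\hat M_t-(\hat P*\vartheta)_t|^2}{(1+t)^2}\quad\text{subject to}\quad\sum_{\ell=0}^T|\vartheta_\ell|\le3\mu^{-3/2}.\tag{3}$$

**Step 4: Estimate the counterfactuals.** With $\hat\theta_\ell(0)=0$, set

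$$\hat y_{i,h}(\bar d)=\Big\langle w_i,\ \hat M^0_h-\sum_{\ell\le h}\sum_{b\in[A]}\hat\Pi^0_{h-\ell}(b)\hat\theta_\ell(b)+\sum_{\ell\le h}\hat\theta_\ell(d_{h-\ell})\Big\rangle.$$

The contour and the parameter $x$ appear only in the analysis. A single fit serves every horizon and accuracy.

### 4.2 Error of the Estimator

**Theorem 2.** *Let Assumptions 1–3 hold and $n\ge KA$. With probability at least $0.9$, the following bounds hold simultaneously for all $h\le T$ and $0<x\le1/10$:*

$$\mathrm{Err}_h\le K\Big[p^{-1/2}+e^{KA/x}\Big(\sqrt{A/n}\;e^{7xh}+e^{-xF}\Big)\Big],\tag{4}$$

$$\mathrm{Err}_h\le K\Big[p^{-1/2}+\sqrt{A/n}\;e^{Kh}\Big].\tag{5}$$

The matrices $\hat P_t$ are built from realized treatments and may be correlated with the noise. This causes no difficulty, because $\hat P_0=I$ exactly and Theorem 1 is deterministic.

**Remark 1 (Staggered starts).** AHSSY allow donors to start at different exogenous dates, provided never-treated donors exist. Our upper bounds also hold in that design, with $T$ the number of periods observed after each start (SA B, item 5).

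## 5 Sample Complexity and Memory

### 5.1 The Value of Follow-Up

Let $n^*(h,F,\delta)$ be the smallest $n\ge k$ for which some estimator has $\mathbb P(\mathrm{Err}_h\le\delta)\ge0.9$ in every model with $T=h+F$. Define

$$\Phi=h\min\Big\{1,\ \sqrt{\frac Ah}+\sqrt{\frac AF}+\frac{\log(1/\delta)}F\Big\},$$

with $\Phi=h$ when $F=0$.

**Theorem 3 (Square-root law).** *For all $1\le A\le h$, $F\ge0$, $0<\delta\le1/100$ and $p\ge K\delta^{-2}$,*

$$c\,\delta^{-2}e^{c\Phi}\ \le\ n^*(h,F,\delta)\ \le\ K\delta^{-2}e^{K\Phi}.$$

*`SBE-FU` attains the upper bound. The lower bound holds even when the unit factors and the policy are known, effects are homogeneous, the noise is sub-Gaussian, and $\mathcal I^0$ is never treated.*

**Interpretation.** The case $F=0$ applies to every method that ignores outcomes after date $h$, including the recursion of AHSSY. The improvement to $\sqrt{Ah}$ therefore cannot come from a sharper analysis of that recursion. Even short follow-up helps: for fixed $A$ and $\delta$, the requirement is subexponential in $h$ exactly when $F\to\infty$. Never-treated donors do not change the order of the exponent.

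### 5.2 Guarantees at Every Horizon

Let $\tau_q=\sum_{q<\ell\le T}|\theta_\ell|$ be the total effect beyond lag $q$. The *$q$-lag estimator* adds to (3) the constraint $\vartheta_\ell=0$ for $\ell>q$.

**Theorem 4.**

*(i) Let Assumptions 1–3 hold, with $q\ge1$, $T\ge2q$ and $n\ge KA$. For each $h\le T$, with probability at least $0.9$, the $q$-lag estimator satisfies*

$$\mathrm{Err}_h\le K\Big[p^{-1/2}+e^{K\sqrt{Aq}}\big(n^{-1/2}+\tau_q\big)\Big].$$

*(ii) Let $A\le q\le h\le T$ and $0<b\le1$. For every estimator there is a model with $\tau_q=0$ and $\sum_\ell|\theta_\ell|\le b$ in which, with probability greater than $0.1$,*

$$\mathrm{Err}_h\ge c\max\Big\{p^{-1/2},\ \min\big\{b/\sqrt k,\ n^{-1/2}e^{c\sqrt{Aq}}\big\}\Big\}.$$

Under the fixed-lag assumption of AHSSY, $\tau_q=0$. The optimal amplification of donor noise is then $e^{\Theta(\sqrt{Aq})}$, compared with $k^q$ in their bound.

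For infinite memory, fix $A$ and a positive nonincreasing function $\bar\tau$. Consider models with $\tau_q\le\bar\tau(q)$ for all $q\ge0$, and take $p=n$ so that covariate error does not dominate. Let $R_n(h,T)$ be the infimum of the accuracies attainable with probability $0.9$ throughout this class. Put $R_n=\sup_h\limsup_{T\to\infty}R_n(h,T)$.

**Corollary 1.**

*(i) If $\bar\tau(q)=C_0\lambda^q$ with $C_0>0$ and $0<\lambda<1$, then for all large $n$,*

$$c\sqrt{\frac{A\log n}{\log(1/\lambda)}}\ \le\ \log\big(\sqrt n\,R_n\big)\ \le\ K\sqrt{\frac{A\log n}{\log(1/\lambda)}}.$$

*(ii) In general, $R_n=n^{-1/2+o(1)}$ if and only if $q^{-1/2}\log(1/\bar\tau(q))\to\infty$.*

Part (i) covers the time-invariant dynamical systems of AHSSY under exponential forgetting, for which their fixed-lag assumption holds only approximately. Its upper bound applies as soon as $T$ exceeds a constant multiple of $\log n$.

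## 6 Conclusion

Under time invariance, one exogenous decision suffices to learn long-horizon counterfactuals from subexponentially many donors, provided those donors are followed past the horizon. Theorem 3 gives the trade-off among donors, follow-up, actions and accuracy, up to constants in the exponent.

These are worst-case results, and our constants are too large for planning a study. With $F\ge h$, our upper exponent depends on the rank through $\sqrt{kAh\log(6\kappa)}$, where $\kappa=4(2+\sigma^2)/\mu^2$. We do not know the optimal dependence on $k$. The argument uses time invariance and makes no claim about the time-varying model.

## Supplemental Appendix

### A. Proof of Theorem 1

We use Harnack's inequality and the F. Riesz factorization (Duren, 1970, Chapter 2). The latter says that a nonzero holomorphic function bounded by $1$ on the unit disc is a Blaschke product times a zero-free function bounded by $1$.

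**Lemma A.1.** *Let $f$ be holomorphic on the unit disc, with $f(0)=1$ and $|f(z)|\le(\kappa/(1-|z|))^r$. Let $0<x\le1/10$ and $|z_0|=1-3x$. For a set of radii $\varrho\in[3x/4,3x/2]$ of positive measure, $|f|\ge e^{-47\Gamma/x}$ on the circle $|z-z_0|=\varrho$.*

*Proof.* By rotation, assume $z_0=1-3x$. Let $\phi(\zeta)=(1+3\zeta)/4$. The identity

$$1-|\phi(\zeta)|^2=\tfrac34(1-|\zeta|^2)+\tfrac3{16}|1-\zeta|^2$$

gives $1-|\phi(\zeta)|\ge\frac3{32}|1-\zeta|^2$ on the unit disc. Hence

$$g(\zeta)=f(\phi(\zeta))\Big(\frac{3(1-\zeta)^2}{32\kappa}\Big)^r$$

satisfies $|g|\le1$, $|g|\le|f\circ\phi|$ and $g(-1/3)=e^{-\Gamma}$.

List the zeros $a$ of $g$ with multiplicity, and put $\omega_a=1-|a|^2$. Factorization gives a harmonic $U\ge0$ with

$$-\log|g(\zeta)|=U(\zeta)+\sum_a\log\Big|\frac{1-\bar a\zeta}{\zeta-a}\Big|.\tag{6}$$

Since $|1-\bar a\zeta|^2=|\zeta-a|^2+(1-|\zeta|^2)\omega_a$, each summand equals

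$$-\frac12\log\Big(1-\frac{(1-|\zeta|^2)\omega_a}{|1-\bar a\zeta|^2}\Big)=\frac12\log\Big(1+\frac{(1-|\zeta|^2)\omega_a}{|\zeta-a|^2}\Big).$$

At $\zeta=-1/3$, the first form is at least $\omega_a/4$. Thus $\sum_a\omega_a\le4\Gamma$ and $U(-1/3)\le\Gamma$. Harnack's inequality gives $U(0)\le2\Gamma$, and then $U(\zeta)\le4\Gamma/(1-|\zeta|)$.

Let $\zeta_0=1-4x$ and $y\in[x,2x]$. On the circle $|\zeta-\zeta_0|=y$ we have $2x\le1-|\zeta|\le6x$. So (6) is at most

$$\Psi(y)=\frac{2\Gamma}x+\sum_a\frac12\log\Big(1+\frac{12x\,\omega_a}{(y-|a-\zeta_0|)^2}\Big).$$

We average each summand over $y\in[x,2x]$.

- If $|a-\zeta_0|>3x$, the summand is at most $6\omega_a/x$.
- Otherwise $\omega_a\ge x$. Since $\int_{\mathbb R}\frac12\log(1+b^2/y^2)\,dy=\pi b$ for $b>0$, the average is at most $\pi\sqrt{12x\omega_a}/x\le11\omega_a/x$.

The average of $\Psi$ is therefore at most $46\Gamma/x$, and $\Psi\le47\Gamma/x$ on a set of positive measure. Finally, $\phi$ maps $|\zeta-\zeta_0|=y$ onto $|z-z_0|=3y/4$. ∎

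**1. Constructing the contour.** In this section, matrix norms are induced by $|\cdot|$. We have $\|P(z)\|\le\kappa/(1-|z|)$, and every eigenvalue is bounded by the norm. So Lemma A.1 applies to $f=\det P$.

Place $\lceil2\pi/x\rceil$ equally spaced points on $|z|=1-3x$. Around each, take an open disc whose radius is supplied by the lemma. Choose the radii successively so that no two boundary circles are tangent and no three meet; this excludes finitely many values at each step.

Let $\Omega$ be the union of these discs and $\{|z|<1-3x\}$. The small discs cover $|z|=1-3x$. Hence $\partial\Omega$ consists of finitely many arcs of the small circles, with total length at most $(2\pi/x+1)3\pi x\le61$. On $\partial\Omega$,

$$e^{-4x}\le1-3x\le|z|\le1-x\le e^{-x},\qquad|\det P(z)|\ge e^{-47\Gamma/x}.$$

The Cayley–Hamilton theorem gives $\|P(z)^{-1}\|\le2^r\|P(z)\|^{r-1}/|\det P(z)|$. Also $r\log(2\kappa/x)\le\Gamma(1+\log(1/x))\le\Gamma/x$. Therefore $\|P(z)^{-1}\|\le e^{48\Gamma/x}$ on $\partial\Omega$.

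**2. Verifying (1).** Let $R=P*\Delta$. Cauchy's formula on $\Omega$ gives

$$\Delta_\ell=\frac1{2\pi\mathrm i}\int_{\partial\Omega}P(z)^{-1}\sum_{t\ge0}R_t\,z^{t-\ell-1}\,dz.$$

Since $|z|\ge0.7$ on the contour and $61/(2\pi\cdot0.7)\le e^{\Gamma/x}$,

$$|\Delta_\ell|\le e^{49\Gamma/x}\Big[\sum_{t\le\ell}e^{4x(\ell-t)}|R_t|+\sum_{t>\ell}e^{-x(t-\ell)}|R_t|\Big].$$

Sum the bracket over $\ell\le h$. Using $h+1\le e^{xh}/x$, the terms with $t\le T$ contribute at most

$$\epsilon\Big[(h+1)^3e^{4xh}+\frac{(h+1)^2}x+\frac{h+1}{x^2}\Big]\le3x^{-3}\epsilon\,e^{7xh}.$$

For $t>T$, use $|R_t|\le\kappa\|\Delta\|_1$. These terms contribute at most $2x^{-2}\kappa\|\Delta\|_1e^{-xF}$. Since $3x^{-3}\le e^{1/x}\le e^{\Gamma/x}$ for $x\le1/10$, inequality (1) follows.

**3. Verifying (2).** Let $s_t=\sum_{\ell\le t}|\Delta_\ell|$. Because $P_0=I$, we have $s_t\le(1+\kappa)s_{t-1}+(1+t)\epsilon$. Iterate, and use $\sum_{t\ge0}(1+t)2^{-t}=4$. ∎

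### B. Proofs of Theorems 2 and 4(i)

**1. Bounding the parameters.** Fix a donor set. Since $\|u_j\|\le1$, every nonzero $v\in\mathbb R^k$ satisfies

$$\frac1n\sum_j|\langle u_j,v\rangle|\ge\frac1n\sum_j\frac{\langle u_j,v\rangle^2}{\|v\|}\ge\mu\|v\|.\tag{7}$$

So $\chi_t(\bar d):=\beta_t+\sum_{\ell\le t}\theta_\ell(d_{t-\ell})$ has norm at most $1/\mu$.

Let $a_\ell$ attain $|\theta_\ell|$. For a given donor, consider two sequences ending at date $T$. The first uses $a_\ell$ at the lags where that donor's blip is positive, the second where it is negative, and both use control elsewhere. Their means differ by $\sum_\ell|\langle u_j,\theta_\ell(a_\ell)\rangle|$, which is thus at most $2$. By (7), $\sum_\ell|\theta_\ell|\le2/\mu$.

**2. Controlling the covariates.** A tilde denotes division by $\sqrt p$. Then $\mathbb E\|\tilde X_j\|^2$ and $\mathbb E\|\tilde X'_j\|^2$ are at most $1+\sigma^2$. By independence,

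$$\mathbb EC^a=\tilde\Lambda\Sigma_a\tilde\Lambda'^\top,\qquad\mathbb E\|C^a-\mathbb EC^a\|_{\mathrm F}^2\le(1+\sigma^2)^2/n,$$

where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. Let $\mathcal E$ be the event that, for every $a$,

$$\|C^a-\mathbb EC^a\|\le\mu^2/4,\qquad\frac1n\sum_{j\in\mathcal I^a}\|\tilde X_j\|\|\tilde X'_j\|\le2+\sigma^2.$$

Chebyshev's inequality gives $\mathbb P(\mathcal E^c)\le KA/n$. This is at most $0.01$ when the constant in the condition on $n$ is large enough. We now work on $\mathcal E$.

Since $\mathbb EC^0$ has rank $k$, we have $\|(I-VV^\top)C^0\|\le\mu^2/4$. Hence $\|(I-VV^\top)\mathbb EC^0\|\le\mu^2/2$. The matrix $\Sigma_0\tilde\Lambda'^\top$ has a right inverse of norm at most $\mu^{-3/2}$, so $\|(I-VV^\top)\tilde\Lambda\|\le\sqrt\mu/2$. The smallest singular value of $V^\top\tilde\Lambda$ is therefore at least $\sqrt{3\mu/4}$. The same holds for $H:=V'^\top\tilde\Lambda'$.

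It follows that each $W^a$ has smallest singular value at least $3\mu^2/4-\mu^2/4=\mu^2/2$. Put $\kappa=4(2+\sigma^2)/\mu^2$. Then $\sum_b\|\hat\Pi^a_t(b)\|\le\kappa/2$ for all $a$ and $t$. So every $\hat P_t$ has induced norm at most $\kappa$, and $\hat P_0=I$ by construction. We extend $\hat P$, $\theta$ and $\hat\theta$ by zero beyond $T$.

**3. Deriving an exact sample equation.** A star denotes multiplication by $H^{-\top}$. By items 1 and 2, $\theta^*$ is feasible in (3). Since $w_j=Hu_j+V'^\top\tilde\xi'_j$,

$$y_{j,t}(\bar d)=\langle w_j,\chi^*_t(\bar d)\rangle-\tilde\xi_j'^\top V'H^{-\top}\chi_t(\bar d).\tag{8}$$

Substituting into Step 2 gives

$$\hat M^a_t=\beta^*_t+\sum_{\ell\le t}\sum_{b\in[A]}\hat\Pi^a_{t-\ell}(b)\theta^*_\ell(b)+\zeta^a_t,$$

$$\zeta^a_t=(W^a)^{-1}V^\top\frac1n\sum_{j\in\mathcal I^a}\tilde X_j\Big(\varepsilon_{j,t}-\tilde\xi_j'^\top V'H^{-\top}\chi_t(\bar D_j)\Big).$$

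We have $\|V'H^{-\top}\|_{\mathrm F}\le K$. By Cauchy–Schwarz, $\|\zeta^a_t\|\le KU^a_t$, where

$$U^a_t=\Big\|\frac1n\sum_{j\in\mathcal I^a}\tilde X_j\varepsilon_{j,t}\Big\|+\Big\|\frac1n\sum_{j\in\mathcal I^a}\tilde X_j\otimes\tilde\xi'_j\otimes\chi_t(\bar D_j)\Big\|_{\mathrm F}.$$

Neither average involves $V$, $V'$ or $H$. Without conditioning on $\mathcal E$, each has independent mean-zero summands with second moment at most $K$. Thus $\mathbb E(U^a_t)^2\le K/n$.

Define

$$\epsilon^2=8\sum_{t\le T}(1+t)^{-2}\sum_{a=0}^A\|\zeta^a_t\|^2.$$

Then $\mathbb E[\epsilon^2\mathbf 1_{\mathcal E}]\le KA/n$. The objective in (3) is at most $\epsilon^2/4$ at $\theta^*$, and hence also at $\hat\theta$. By the triangle inequality, $\Delta=\hat\theta-\theta^*$ satisfies

$$|(\hat P*\Delta)_t|\le(1+t)\epsilon\quad(t\le T),\qquad\|\Delta\|_1\le6\mu^{-3/2}.\tag{9}$$

**4. Verifying the error bounds.** The target's covariate noise is independent of $V'$, so $\mathbb E\|V'^\top\tilde\xi'_i\|^2\le k\sigma^2/p$. By Markov's inequality, with probability at least $0.95$, the event $\mathcal E$ holds together with

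$$\epsilon\le K\sqrt{A/n},\qquad\|V'^\top\tilde\xi'_i\|\le Kp^{-1/2}.$$

Then $\|w_i\|\le K$, and (8) gives, for every $h$,

$$\mathrm{Err}_h\le K\Big[p^{-1/2}+\|\zeta^0_h\|+\sum_{\ell\le h}|\hat\theta_\ell-\theta^*_\ell|\Big].\tag{10}$$

Here $\|\zeta^0_h\|\le(1+h)\epsilon\le\epsilon\min\{2^h,e^{xh}/x\}$. Applying Theorem 1 to (9), with $r=kA$, proves Theorem 2.

For Theorem 4(i), let $\theta^{*q}$ be $\theta^*$ truncated after lag $q$. It is feasible in the restricted program. Its residuals differ from those of $\theta^*$ by at most $K\tau_q$ at each date. So $\Delta=\hat\theta-\theta^{*q}$ is supported on $[0,q]$ and satisfies (9) with $\epsilon'=\epsilon+K\tau_q$ in place of $\epsilon$.

Apply Theorem 1 at horizon $q$, where the follow-up is at least $q$. Let $x=\sqrt{51\Gamma/q}$.

- If $x\le1/10$, then (1) gives $\|\Delta\|_1\le\epsilon'e^{8xq}+\kappa e^{-\Gamma/x}\|\Delta\|_1$, and $\kappa e^{-\Gamma/x}\le1/6$.
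- If $x>1/10$, then $q\le K\sqrt{Aq}$ and we use (2).

In both cases $\|\Delta\|_1\le K\epsilon'e^{K\sqrt{Aq}}$. For the given $h$, we also have $U^0_h\le Kn^{-1/2}$ with probability at least $0.99$. Substitute these bounds into (10), and absorb $\sqrt A$ into the exponential. ∎

**5. Verifying Remark 1.** Let $\mathcal I^0$ be untreated and observed throughout. Let donor $j\in\mathcal I^a$, $a\ge1$, first leave control at date $t_j$ by taking action $a$. Suppose Assumption 2 holds given these dates.

For these donors, replace $D_{j,t}$ by $D_{j,t_j+t}$ and $Y_{j,t}$ by $Y_{j,t_j+t}-\langle w_j,\hat M^0_{t_j+t}\rangle$. Omit the subtraction of $\hat M^0_t$ in Step 2. The equation for $\hat M_t$ then has one additional error term in block $a$, whose norm on $\mathcal E$ is at most

$$\frac Kn\sum_{j\in\mathcal I^a}\|\tilde X_j\|\|\tilde X'_j\|\,U^0_{t_j+t}.$$

The variables $U^0_s$ are independent of these donors' covariates. By Minkowski's inequality, this term has second moment at most $K/n$. The rest of the proof is unchanged. ∎

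### C. Constructions for the Lower Bounds

For a real series, $\|\cdot\|_1$ is the sum of the absolute values of its coefficients. This norm is submultiplicative.

An *alternative* consists of two objects:

- a policy $\pi^a_t(b)\ge0$ for $a,b\in[A]$, with $\sum_b\pi^a_t(b)\le1$ and $\pi^a_0(b)=\mathbf 1\{a=b\}$;
- real blip sequences $\gamma^1,\dots,\gamma^A$ supported on $[0,T]$.

Its *signal*, *mass* and *visible effect* are

$$\alpha=\sum_{\ell\le h}|\gamma^1_\ell|,\qquad\nu=\sum_b\|\gamma^b\|_1,\qquad\rho=\sum_a\sum_{t\le T}\Big|\sum_b(\pi^a(b)*\gamma^b)_t\Big|.$$

**Lemma C.1.** *If $\alpha>0$, $5\delta\nu\le\alpha$ and $50n\delta^2\rho^2\le\alpha^2$, then no estimator has $\mathbb P(\mathrm{Err}_h\le\delta)\ge0.9$ in every model.*

*Proof.* Rescale the blips by $5\delta/\alpha$. The signal becomes $5\delta$, and the mass is at most $1$. We compare two models with the following common features.

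Within each donor set, $u_j$ cycles through the standard basis, so $\Sigma_a\succeq I/(2k)$. The target's factor is the first basis vector. Let $\beta=0$ and $\Lambda=\Lambda'=\sqrt p\,(I_k,0)^\top$, with standard normal covariate noise. The set $\mathcal I^0$ is never treated. Each $j\in\mathcal I^a$, $a\ge1$, has independent latent states $Z_{j,t}\in\{0,\dots,A\}$ with $\mathbb P(Z_{j,t}=b)=\pi^a_t(b)$ for $b\in[A]$, and takes $D_{j,t}=Z_{j,t}$. Let the $\eta_{j,t}$ be independent $N(0,1/2)$ variables.

In the first model, $\theta=0$ and all potential outcomes equal $\eta_{j,t}$.

In the second, $\theta_\ell(b)=\gamma^b_\ell(1,\dots,1)^\top$. For $j\in\mathcal I^a$ with $a\ge1$, set

$$Y^{(\bar d)}_{j,t}=y_{j,t}(\bar d)+\eta_{j,t}-\sum_{\ell\le t}\sum_b\gamma^b_\ell\big(\mathbf 1\{Z_{j,t-\ell}=b\}-\pi^a_{t-\ell}(b)\big).$$

For other units, omit the last term. That term has mean zero and lies in an interval of length at most $1$. So the noise is sub-Gaussian with variance at most $3/4$, and both models satisfy Assumptions 1–3.

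Treatments and covariates have the same law in both models. Given them, the observed outcomes are Gaussian, with means that differ by $\sum_b(\pi^a(b)*\gamma^b)_t$ in $\mathcal I^a$. In terms of the original $\alpha$ and $\rho$, the Kullback–Leibler divergence is at most $n(5\delta\rho/\alpha)^2\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

Now give the target action $1$ at the lags $\ell\le h$ where $\gamma^1_\ell$ is positive, or at those where it is negative, with control elsewhere. For one of these two sequences, the means in the two models differ by at least $5\delta/2$. An estimator that succeeds in both models would force total variation at least $0.8$, a contradiction. ∎

The *trivial alternative* has no treatment after date $0$, and its only nonzero blip is $\gamma^1_0=1$. It has $\alpha=\nu=\rho=1$. The other alternatives use the following policy, which treats only at the dates $0,1,3,6,10,\dots$

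**Lemma C.2.** *For an integer $m\ge1$ and $0\le s\le1/(6m)$, let*

$$\pi(z)=\sum_{j=-m}^m\frac{\binom{2m}{m+j}}{\binom{2m}m}\,(e^sz)^{2j^2+j}.$$

*Its coefficients lie in $[0,1]$, with $\pi_0=1$ and $\pi_2=0$. Moreover, $\pi(z)=(z+e^{-s})^mQ(z)$ for a polynomial $Q$ of degree $2m^2$ with $\|Q\|_1\le(121m)^m$.*

*Proof.* The exponents $2j^2+j$ are distinct nonnegative integers, none equal to $2$. The binomial ratio is

$$\prod_{l=1}^{|j|}\Big(1-\frac{2l-1}{m+l}\Big)\le e^{-j^2/(2m)},$$

while $s(2j^2+j)\le j^2/(2m)$. This proves the claims about the coefficients.

At $z=-e^{-s}$, the value of $(z\,\partial_z)^l\pi$ is proportional to

$$\sum_j(-1)^j\binom{2m}{m+j}(2j^2+j)^l.$$

For $l<m$, this is a difference of order $2m$ of a polynomial of lower degree, so it vanishes. Hence $(z+e^{-s})^m$ divides $\pi$.

On $|z|=1+1/m$, we have $|\pi(z)|\le(2m+1)e^{3m}$ and $|z+e^{-s}|\ge1/m$. Summing Cauchy's estimates for the coefficients of $Q$ gives

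$$\|Q\|_1\le(m+1)(2m+1)e^{3m}m^m\le(6e^3m)^m\le(121m)^m.\qquad∎$$

**1. Chaining the actions.** Fix $B\le A$. For $a\le B$, let $\pi^a(a)=\pi$. For $a<B$, also let $\pi^a(a+1)=z^2$; this is admissible because $\pi_2=0$. Sets with $a>B$ are treated only at date $0$. All other entries of the policy are zero, and $\gamma^a=0$ for $a>B$.

For a summable two-sided series $G$, put

$$S=-z^{-2}\pi G,\qquad E^a=S^{a-1}G^{B-a+1}\quad(a\le B).$$

Then

$$\pi E^a+z^2E^{a+1}=0\quad(a<B),\qquad\pi E^B=-z^2S^B.\tag{11}$$

If $\|G\|_1=1$ and $\|S\|_1\le e^{-m}$, then $\sum_a\|E^a\|_1\le2$.

**2. An alternative for unlimited follow-up.** We show that for $A\le q\le h$ there is an alternative supported on $[0,q]$ with

$$\alpha=1,\qquad\nu\le2,\qquad\rho\le c^{-1}e^{-c\sqrt{Aq}}.\tag{12}$$

If $q<702$, use the trivial alternative. Otherwise set

$$B=\min\{A,\lfloor q/702\rfloor\},\qquad m=\Big\lfloor\sqrt{q/(702B)}\Big\rfloor,\qquad s=0,\qquad J=700m,$$

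$$G(z)=z^2\Big(\frac{1-(-z)^J}{J(1+z)}\Big)^m.$$

The coefficients of $G(-z)$ are nonnegative and sum to one. So every power of $G$ has norm one. Also $S=-Q(z)(1-(-z)^J)^m/J^m$, and hence

$$\|S\|_1\le(242/700)^m\le e^{-m}.$$

Both $G$ and $S$ are polynomials of degree at most $702m^2$. Therefore $\gamma^a=E^a$ has degree at most $q$. By (11), $\rho\le e^{-mB}$. Finally, $B\ge A/1404$ and $mB\ge\frac12\sqrt{qB/702}$, which proves (12).

**3. An alternative for short follow-up.** Suppose $A\le h$, $h\ge12800$ and $F\le h/12800$. We show that there is an alternative with

$$\alpha\ge1/10,\qquad\nu\le2,\qquad\rho\le4\exp\big(-ch\min\{1,\sqrt{A/F}\}\big).\tag{13}$$

Set

$$B=\min\{A,\lfloor h/12800\rfloor\},\qquad m=\max\big\{2,\lceil\sqrt{F/B}\rceil\big\},\qquad s=\frac1{400m}.$$

Then $F\le m^2B\le4\max\{B,F\}\le h/3200$, so $sh\ge8mB\ge16$.

Let $N_m$ be a sum of $m$ independent geometric variables, each taking the value $l\ge0$ with probability $(1-e^{-s})e^{-sl}$. Take

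$$G(z)=\Big(\frac{1-e^{-s}}{1+e^{-s}/z}\Big)^m=\sum_{l\ge0}(-1)^l\,\mathbb P(N_m=l)\,z^{-l}.\tag{14}$$

Now $S=-(1-e^{-s})^mz^{m-2}Q$ is a polynomial, and $\|S\|_1\le(121/400)^m\le e^{-m}$. Let $\gamma^a$ be the part of $z^TE^a$ with exponents in $[0,T]$. Write $N=N_{mB}$.

After multiplication by $z^T$, the right sides of (11) have no terms of degree at most $T$. Discarding exponents above $T$ does not change this. So only the discarded negative exponents contribute to $\rho$. Since $S$ is a polynomial, their total mass in $z^TE^a$ is at most $e^{-m(a-1)}\mathbb P(N>T)$. Each $\gamma^a$ is multiplied once by $\pi$, of norm at most $2m+1$, and at most once by $z^2$. Thus

$$\rho\le4(m+1)\,\mathbb P(N>T).$$

Since $\mathbb Ee^{sN/2}=(1+e^{-s/2})^{mB}\le e^{mB}$, we have $\mathbb P(N>T)\le e^{-3sh/8}\le e^{-6}$. Using $m+1\le e^{sh/8}$ gives $\rho\le4e^{-sh/4}$. Moreover, $sh\ge(h/800)\min\{1,\sqrt{B/F}\}$ and $B\ge A/25600$. This proves the bound on $\rho$.

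The signal is $\alpha=\mathbb P(F\le N\le T)$. We have

$$\mathbb EN=\frac{mB}{e^s-1}\ge200m^2B\ge2F,\qquad\operatorname{Var}N=\frac{e^s(\mathbb EN)^2}{mB}\le(\mathbb EN)^2.$$

The Paley–Zygmund inequality gives $\mathbb P(N\ge F)\ge1/8$. Hence $\alpha\ge1/8-e^{-6}\ge1/10$, which completes (13).

**4. An alternative for high accuracy.** Let $\delta\le1/100$. Take $m=B=1$ and $s=\min\{1/6,\log(1/\delta)/(2F)\}$, and suppose $sh\ge1$. With $G$ as in (14), let $\gamma^1$ be the part of $z^TG$ with exponents in $[0,T]$.

The series $\pi z^TG=(1-e^{-s})z^{T+1}Q$ has no terms of degree at most $T$. Since $\|\pi\|_1\le3$,

$$\nu\le1,\qquad\rho\le3e^{-s(T+1)},\qquad\alpha=e^{-sF}\big(1-e^{-s(h+1)}\big)\ge\tfrac12e^{-sF}.$$

In particular,

$$\alpha\ge\sqrt\delta/2\ge5\delta\nu,\qquad\alpha/\rho\ge e^{sh}/6.\tag{15}$$

### D. Proofs of Theorem 3, Theorem 4(ii) and Corollary 1

**1. Verifying the lower bound in Theorem 3.** We have $\Phi\le\Phi_1+\Phi_2+\Phi_3$, where

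$$\Phi_1=\sqrt{Ah},\qquad\Phi_2=h\min\{1,\sqrt{A/F}\},\qquad\Phi_3=h\min\{1,\log(1/\delta)/F\}.$$

It suffices to show $n^*\ge c\delta^{-2}e^{c\Phi_l}$ for each $l$. We apply Lemma C.1.

- For $\Phi_1$, use (12) with $q=h$.
- For $\Phi_2$, use (13). If its conditions fail, then $\Phi_2\le\sqrt{12800}\,\Phi_1$ and the previous case applies.
- For $\Phi_3$, use (15), where $sh\ge\Phi_3/6$. If $sh<1$, then $\Phi_3\le6$ and the trivial alternative applies.

The models in Lemma C.1 have all the additional properties listed in the theorem.

**2. Verifying the upper bound in Theorem 3.** Let $K_0$ be the constant in Theorem 2. Choose $K_1\ge1$ with $K_1^2\ge K_0$ and $K_0\delta^{K_1}\le\delta/3$ for all $\delta\le1/100$. Set

$$x=K_1\Big(\sqrt{A/h}+\sqrt{A/F}+\log(1/\delta)/F\Big).$$

If $x\le1/10$, then $xh=K_1\Phi$ and $K_0A/x\le K_1\sqrt{A\min\{h,F\}}$. Therefore

$$e^{K_0A/x-xF}\le\delta^{K_1},\qquad e^{K_0A/x+7xh}\le e^{8K_1\Phi},$$

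and we use (4). If $x>1/10$, which includes $F=0$, then $h\le10K_1\Phi$ and we use (5). In both cases,

$$\mathrm{Err}_h\le\delta/3+Kp^{-1/2}+K\sqrt{A/n}\,e^{K\Phi}.$$

Since $A\le\sqrt{Ah}\le\Phi$, this is at most $\delta$ once $p\ge K\delta^{-2}$ and $n\ge K\delta^{-2}e^{K\Phi}$, for large enough $K$. ∎

**3. Verifying Theorem 4(ii).** Apply Lemma C.1 to (12), with

$$\delta=\min\Big\{\frac b{10\sqrt k},\ \frac1{\rho\sqrt{50n}}\Big\}.$$

Both resulting models have $\tau_q=0$ and $\sum_\ell|\theta_\ell|\le10\delta\sqrt k\le b$. This gives the second term in the maximum.

For the first term, modify the first model of Lemma C.1 by setting every $\beta_t$ equal to the first basis vector $\mathbf e_1$. Compare $u_i=0$ with $u_i=\mathbf e_1/(2\sqrt p)$. The divergence is $1/4$, and the target means differ by $1/(2\sqrt p)$. The same testing argument applies. ∎

**4. Verifying Corollary 1.** Let $q_n$ be the least $q\ge1$ with $\bar\tau(q)\le n^{-1/2}$, when it exists. Theorem 4(i) gives

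$$R_n\le Kn^{-1/2}e^{K\sqrt{Aq_n}}.\tag{16}$$

For $q\ge A$, take $b=\min\{1,\bar\tau(q)\}$ in Theorem 4(ii). Its models belong to the class, because $\bar\tau$ is nonincreasing. Hence $R_n\ge cn^{-1/2}$ and

$$R_n\ge ck^{-1/2}\min\big\{1,\ \bar\tau(q),\ n^{-1/2}e^{c\sqrt{Aq}}\big\}.\tag{17}$$

For part (i), $q_n\sim\log n/(2\log(1/\lambda))$, and (16) gives the upper bound. At $q=\lfloor q_n/2\rfloor$, the value $\bar\tau(q)$ has order $n^{-1/4}$. For large $n$, the third term therefore attains the minimum in (17), which gives the lower bound.

For part (ii), suppose the stated condition holds. Then $q_n\to\infty$ and $\bar\tau(q_n-1)>n^{-1/2}$, so $\sqrt{q_n}=o(\log n)$. By (16), $R_n=n^{-1/2+o(1)}$.

If the condition fails, there is an $M>0$ with $\bar\tau(q)\ge e^{-M\sqrt q}$ for infinitely many $q$. For these $q$, take $n=\lceil e^{2(M+c)\sqrt q}\rceil$, with $c$ as in (17). Then $R_n\ge ck^{-1/2}n^{-1/2}e^{c\sqrt q}$. The last factor grows as a fixed positive power of $n$, so $R_n$ is not $n^{-1/2+o(1)}$. ∎

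## References

Abadie, A., Diamond, A., and Hainmueller, J. (2010). Synthetic control methods for comparative case studies. *Journal of the American Statistical Association*, 105.

Agarwal, A., Han, S., Saha, D., Syrgkanis, V., and Yoon, H. (2026). Synthetic blips: Generalizing synthetic controls for dynamic treatment effects. arXiv:2210.11003, version of September 2026; first posted 2022.

Agarwal, A., Shah, D., and Shen, D. (2020). Synthetic interventions. arXiv:2006.07691.

Al-Tawaha, A., Jin, M., and Aljanaideh, K. F. (2026). Finite-time Markov-parameter identification of LTI systems using non-causal FIR models. arXiv:2605.24393.

Borwein, P. and Erdélyi, T. (1997). Littlewood-type problems on subarcs of the unit circle. *Indiana University Mathematics Journal*, 46.

Borwein, P., Erdélyi, T., and Kós, G. (1999). Littlewood-type problems on [0,1]. *Proceedings of the London Mathematical Society*, 79.

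Botosaru, I. and Liu, L. (2026). Event studies with feedback. arXiv:2601.05493.

Cellini, S. R., Ferreira, F., and Rothstein, J. (2010). The value of school facility investments: Evidence from a dynamic regression discontinuity design. *Quarterly Journal of Economics*, 125.

De, A., O'Donnell, R., and Servedio, R. A. (2017). Optimal mean-based algorithms for trace reconstruction. *STOC*.

Devasia, S., Chen, D., and Paden, B. (1996). Nonlinear inversion-based output tracking. *IEEE Transactions on Automatic Control*, 41.

Duren, P. L. (1970). *Theory of $H^p$ Spaces*. Academic Press.

Ferman, B. and Tecchio, O. (2025). Dynamic LATEs with a static instrument. arXiv:2305.18114.

Imbens, G., Kallus, N., and Mao, X. (2021). Controlling for unmeasured confounding in panel data using minimal bridge functions. arXiv:2108.03849.

Nazarov, F. and Peres, Y. (2017). Trace reconstruction with $\exp(O(n^{1/3}))$ samples. *STOC*.

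Robins, J. M. (1994). Correcting for non-compliance in randomized trials using structural nested mean models. *Communications in Statistics – Theory and Methods*, 23.

Zhang, W. (2026). Causal inference under dynamic selection and latent heterogeneity. arXiv:2609.17170.

Zou, Q. and Devasia, S. (1999). Preview-based stable-inversion for output tracking of linear systems. *Journal of Dynamic Systems, Measurement, and Control*, 121.
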